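\documentclass[11pt]{article}

\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\pagestyle{headings}

\title{\textbf{The Price of Commutativity for Markov Trees on Families of Compatible Frames}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Probability potentials can be defined on any family of compatible frames (f.c.f), but the axioms of a valuation algebra require the family to be commutative. We ask how much the frames of a Markov tree must be refined in order to fit into a commutative f.c.f, if the universe may be enlarged at will. For a tree with $n$ nodes and frames of at most $k$ elements, frames of $k^{1+\log_2 n}$ elements always suffice, even in a multivariate model. Our main result is that this exponent is optimal up to a constant factor, provided $k$ is at least a fixed power of $\log n$. So the reduction of general to commutative f.c.f has a quasi-polynomial cost in the worst case. The proof rests on an entropy inequality for lattices of commuting partitions. For the proper $k$-colourings, $k \geq 3$, of a complete tree with $d$ levels and large enough degree, the optimal size is determined exactly: it is $k(k-1)^{d-1}$. In particular, the cost is unbounded already for frames of three elements. These bounds concern the size of frames, not the running time of inference.
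\end{abstract}

\tableofcontents


\section{Introduction}

Local computation is most often formulated in a multivariate model, where the frames are products of the ranges of some variables \cite{LS88,SS90}. A more general formulation uses partitions \cite{SSM87} or \textit{families of compatible frames} (f.c.f) \cite{shafer76}. Here the logical relations between different questions belong to the frames themselves. In \cite{kohlas18} the theory of probability potentials is developed in this setting, and it has two levels. Propagation in a Markov tree by the Shenoy-Shafer architecture works on every f.c.f. The axioms of a valuation algebra, and the Lauritzen-Spiegelhalter and HUGIN architectures based on them, are obtained for \textit{commutative} f.c.f, a class which contains the multivariate models.

One may try to extend the second group of results to all f.c.f by a reduction: enlarge the universe, and refine the given frames until they belong to a commutative f.c.f. We call the outcome a \textit{commutative cover}, and the size of the largest refined frame its \textit{width}. Covers always exist, since every frame may be replaced by the join of all frames. If covers of polynomial width always existed, then general f.c.f would add little to commutative ones. This paper shows that they do not always exist, even for Markov trees.

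Covers are defined in Section \ref{sec:Frames}. We show there that they arise from every translation of potentials which respects units, sums, products and contradiction. Let $W(n,k)$ be the width needed in the worst case for a Markov tree with at most $n$ nodes and frames of at most $k$ elements. In Section \ref{sec:Upper} we construct covers from elimination trees and obtain $W(n,k) \leq k^{1+\log n}$, where logarithms are to base $2$. This construction adapts a familiar idea, which underlies tree-depth \cite{NO06} and search along pseudo-trees \cite{FQ85}.

The contribution of the paper consists in two lower bounds. In Section \ref{sec:Col} the construction is shown to be \textit{exactly} optimal for the proper colourings, with at least three colours, of a complete tree of large degree. This needs only that the refined frames commute in pairs. The trees used there are too large to give the right dependence on $n$. In Section \ref{sec:Main} we use a different method, and the lattice structure of a commutative f.c.f, to prove the main result:
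\begin{eqnarray} \label{eq:Main}
k^{(\log n)/2000} \ \leq \ W(n,k) \ \leq \ k^{1+\log n} \qquad \textrm{if } n,k \geq 2 \textrm{ and } k \geq (\log n)^{512}.
\end{eqnarray}
No attempt is made to optimize the two constants. For $k = n$ the Markov tree has a description of size polynomial in $n$, whereas each of its commutative covers has a frame with at least $n^{(\log n)/2000}$ elements.

We know of no earlier lower bound for commutative covers. The closest work concerns the multivariate case, under other names. A multivariate cover is a map from a product set onto a given set of tuples, in which each output depends on few inputs. Such maps are studied as proof systems of small depth in \cite{BDK13,KLMS13} and as local generation procedures in \cite{hoyrup25,hoyrup26}. For the words of length $n$ accepted by an automaton with $k$ states, the interval construction of \cite{KLMS13} reads $O(\log n \log k)$ input bits per output. This is the analogue for paths of our multivariate upper bound. In \cite{BDK13} a circuit depth of order $\log\log n$ is shown to be necessary for a fixed regular language. Lower bounds for product sets do not carry over to commutative f.c.f, which can be exponentially more economical (Example \ref{ex:Mon}). In the other direction, (\ref{eq:Main}) implies that on trees the order $\log n \log k$ of input bits per output cannot be improved, in the stated range of $k$.

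Two further ideas are borrowed. Incidence structures without short cycles are a known obstacle to extracting common information \cite{muchnik98}, and we obtain such structures by the deletion method of \cite{erdos59}. The facts about entropy which we use are the chain rule, the nonnegativity of conditional mutual information and Pinsker's inequality, see \cite{CT06}.


\section{Frames, Markov Trees and Covers} \label{sec:Frames}

\subsection{Commutative Families}

Finitely many frames of a f.c.f can be regarded as partitions of their minimal common refinement, which is a finite set. Since only finitely many frames occur in our problem, we work with partitions throughout.

For a partition $\Lambda$ of a finite set $\Omega$, let $|\Lambda|$ be its number of blocks and $\equiv_\Lambda$ its equivalence relation. As in \cite{kohlas18}, $\Theta \leq \Lambda$ means that $\Lambda$ is \textit{finer} than $\Theta$. So the blocks of $\Theta \vee \Lambda$ are the nonempty intersections of a block of $\Theta$ with a block of $\Lambda$, and $\Theta \wedge \Lambda$ is the finest common coarsening. Frames $\Theta_1,\ldots,\Theta_m$ are \textit{conditionally independent} given $\Lambda$ if blocks $B_i$ of $\Theta_i$ which each meet a block $B$ of $\Lambda$ always have a common point in $B$.

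Two partitions $\Theta$ and $\Lambda$ \textit{commute} if they are conditionally independent given $\Theta \wedge \Lambda$. That is, inside a block of $\Theta \wedge \Lambda$, every block of $\Theta$ meets every block of $\Lambda$. An equivalent condition is
\begin{eqnarray} \label{eq:Commute}
{\equiv_\Theta} \circ {\equiv_\Lambda} \ = \ {\equiv_\Lambda} \circ {\equiv_\Theta} \ = \ {\equiv_{\Theta \wedge \Lambda}}.
\end{eqnarray}

\begin{definition} \textit{Commutative f.c.f:}
A commutative f.c.f on $\Omega$ is a family $\mathcal{G}$ of partitions of $\Omega$, closed under $\vee$ and $\wedge$, any two of which commute.
\end{definition}

The frames below a fixed frame of a commutative f.c.f in the sense of \cite{kohlas18} form such a family. In lattice theory these are the representations of type 1 \cite{jonsson53}. A \textit{multivariate model} is the special case where $\Omega$ is a product of finite sets and $\mathcal{G}$ consists of the partitions defined by sets of coordinates.

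A \textit{potential} on a frame is a nonnegative function on its blocks. Potentials are combined by pointwise multiplication, and the projection $\pi$ to a coarser frame is summation. On a lattice of frames, the combination axiom of valuation algebras reads $\pi_\Theta(p_1 \cdot p_2) = p_1 \cdot \pi_{\Theta \wedge \Lambda}(p_2)$, for $p_1$ on $\Theta$ and $p_2$ on $\Lambda$. If $p_1$ is the unit and $p_2$ runs through the indicators of the blocks of $\Lambda$, it says that $\Theta$ and $\Lambda$ commute. So commutativity cannot be dispensed with in this axiom.

\subsection{Markov Trees}

Let $T = (V,E)$ be a tree with a frame $\Theta_v$ at each node. We regard $\Theta_v$ as a finite set of possible answers, and denote by
\begin{eqnarray*}
R \subseteq \prod_{v \in V} \Theta_v
\end{eqnarray*}
the set of jointly compatible tuples. Every element of $\Theta_v$ occurs in some tuple of $R$. The set $R$ is the minimal common refinement of the $\Theta_v$. For $S \subseteq V$, the join $\Theta(S)$ of the frames in $S$ is the partition of $R$ according to the restriction of a tuple to $S$.

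For a neighbour $w$ of $v$, let $V_{v,w}$ be the node set of the component of $T - v$ containing $w$. The labeled tree $(T,\Theta)$ is a \textit{Markov tree} if, for each $v$, the frames $\Theta(V_{v,w})$ are conditionally independent given $\Theta_v$. In terms of tuples this is the following condition.
\begin{description}
\item[(M)] If a tuple $x^w \in R$ is given for each neighbour $w$ of $v$, and all these tuples agree at $v$, then the tuple which equals $x^w$ on $V_{v,w} \cup \{v\}$ for every $w$ belongs to $R$.
\end{description}
Any set $R$ defined by conditions on the pairs $(x_v,x_w)$, $\{v,w\} \in E$, satisfies (M). We need the converse too.

\begin{lemma} \label{le:Edges}
In a Markov tree, a tuple $x$ belongs to $R$ if, for every edge $\{v,w\}$, the pair $(x_v,x_w)$ occurs in some tuple of $R$.
\end{lemma}

\begin{proof}
List the nodes so that every initial segment is connected. Some tuple of $R$ agrees with $x$ at the first node. Suppose $y \in R$ agrees with $x$ on an initial segment $S$. Let $w$ be the next node and $v$ its neighbour in $S$, and let $y' \in R$ agree with $x$ at $v$ and $w$. By (M), the tuple equal to $y'$ on $V_{v,w}$ and to $y$ elsewhere is in $R$. Since $S \cap V_{v,w} = \emptyset$, it agrees with $x$ on $S \cup \{w\}$.
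\end{proof}

\subsection{Covers}

\begin{definition} \textit{Cover:}
A cover of $(T,\Theta)$ consists of a finite set $\Omega$, a surjective map $X = (X_v)_{v \in V} : \Omega \rightarrow R$, and partitions $\Lambda_v$ of $\Omega$ such that $X_v$ is constant on each block of $\Lambda_v$. Its width is $\max_v |\Lambda_v|$. The cover is called
\begin{enumerate}
\item \textit{pairwise commuting}, if any two of the $\Lambda_v$ commute,
\item \textit{commutative}, if all $\Lambda_v$ belong to one commutative f.c.f on $\Omega$,
\item \textit{multivariate}, if all $\Lambda_v$ belong to one multivariate model on $\Omega$.
\end{enumerate}
We denote by $W(n,k)$ the least number such that every Markov tree with at most $n$ nodes and frames of at most $k$ elements has a commutative cover of at most this width.
\end{definition}

Each of the three conditions implies the one before it. That $X$ maps onto $R$ means that the larger universe has the same compatible tuples as the original one. The size of $\Omega$ is not restricted, and the $\Lambda_v$ need not form a Markov tree. So our lower bounds apply in particular to every covering Markov tree in a commutative f.c.f, whatever its shape and number of nodes.

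A cover translates a potential $p$ on $\Theta_v$ into the potential $p \circ X_v$ on $\Lambda_v$. The next lemma shows that nothing is gained by describing translations abstractly.

\begin{lemma} \label{le:Transl}
Let $\Lambda_v$, $v \in V$, be partitions of a finite set $\Omega$. Let $\varphi_v$ map potentials on $\Theta_v$ to potentials on $\Lambda_v$, preserving the unit, products, and either pointwise sums or pointwise maxima. Assume that $\prod_v \varphi_v(p_v)$ is null if and only if $\prod_v p_v$ is null. Then the $\Lambda_v$ form a cover for some map $X$.
\end{lemma}

\begin{proof}
Taking all other factors to be units, we see that $\varphi_v$ preserves the null potential. Let $1_\theta$ be the indicator of $\theta \in \Theta_v$. The potentials $\varphi_v(1_\theta)$ are idempotent, their pairwise products are null, and their sum or maximum is the unit. So they are the indicators of the fibres of a map $X_v : \Omega \rightarrow \Theta_v$ which is constant on the blocks of $\Lambda_v$. For any tuple $x$, the product $\prod_v \varphi_v(1_{x_v})$ is the indicator of $X^{-1}(x)$. By assumption it is different from null exactly if $x \in R$.
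\end{proof}


\section{Construction of Covers} \label{sec:Upper}

An \textit{elimination tree} for $T$ is a rooted tree $F$ on the same node set, such that every edge of $T$ joins a node to one of its ancestors in $F$. Let $A(v)$ consist of $v$ and its ancestors in $F$. The \textit{depth} of $F$ is $\max_v |A(v)|$. A tree with $n$ nodes has a node whose removal leaves components of at most $n/2$ nodes. Taking this node as the root and continuing in the components, we get an elimination tree of depth at most $1 + \log n$.

\begin{theorem} \label{th:Upper}
Let $(T,\Theta)$ be a Markov tree with frames of at most $k$ elements, and $F$ an elimination tree for $T$ of depth $d$.
\begin{enumerate}
\item The frames $\Lambda_v = \Theta(A(v))$ form a commutative cover on $\Omega = R$ of width at most $k^d$.
\item There is a multivariate cover of width at most $k^d$.
\end{enumerate}
In both cases $(F,\Lambda)$ is a Markov tree. In particular, $W(n,k) \leq k^{1+\log n}$.
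\end{theorem}

\begin{proof}
1.) Call $S \subseteq V$ closed if $A(v) \subseteq S$ for all $v \in S$. Unions and intersections of closed sets are closed, and $\Theta(S) \vee \Theta(S') = \Theta(S \cup S')$. Let $S,S'$ be closed and let $x,x' \in R$ agree on $S \cap S'$. Define
\begin{eqnarray*}
D = \{u \in V : A(u) \cap (S \setminus S') \not= \emptyset\},
\end{eqnarray*}
and let $x''$ be equal to $x$ on $D$ and to $x'$ elsewhere. Since $S \setminus S' \subseteq D$ and $S' \cap D = \emptyset$, the tuple $x''$ agrees with $x$ on $S$ and with $x'$ on $S'$.

Consider an edge $\{u,w\}$ of $T$ with $u \in A(w)$, and suppose exactly one of its ends is in $D$. This end must be $w$. Take $a \in A(w) \cap (S \setminus S')$. Then $a \notin A(u)$, hence $u \in A(a) \subseteq S$. As $u \notin D$, we have $u \in S \cap S'$, so $x''$ agrees with $x$ on both ends. Thus $x''$ agrees with $x$ or with $x'$ on every edge, and $x'' \in R$ by Lemma \ref{le:Edges}. It follows that $\Theta(S)$ and $\Theta(S')$ commute and have the meet $\Theta(S \cap S')$. So the frames of closed sets form a commutative f.c.f, and it contains the $\Lambda_v$.

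To verify the Markov property at $v$, note that an edge of $T$ which leaves the $F$-subtree of a child of $v$ ends in $A(v)$. Hence tuples of $R$ which agree on $A(v)$ can be pasted together, using one of them on each such subtree and one on the remaining nodes. The result is in $R$ by Lemma \ref{le:Edges}. This is (M) for $(F,\Lambda)$.

2.) Let $\Omega = \prod_v \Theta_v$, and let $\Lambda_v$ be the partition defined by the coordinates in $A(v)$. For $y \in \Omega$ define $X_v(y)$ from the root of $F$ downwards. Put $X_v(y) = y_v$ if this value, together with the values already defined on $A(v) \setminus \{v\}$, extends to a tuple of $R$. Otherwise take the first element of $\Theta_v$, in some fixed order, which has this property. Then $X_v$ depends only on the coordinates in $A(v)$. Every edge of $T$ lies in some $A(v)$, so $X(y) \in R$ by Lemma \ref{le:Edges}. Also $X(y) = y$ for $y \in R$, so $X$ is surjective. The Markov property follows from item 1, applied to the full product in place of $R$.
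\end{proof}

The two bounds coincide, but for a particular Markov tree commutative covers may be much smaller than multivariate ones.

\begin{example} \label{ex:Mon} \textit{Monotone Sequences:}
Let $T$ be a path with $n$ nodes and $R$ the set of binary sequences $x_1 \leq \ldots \leq x_n$. Their local generation is the subject of \cite{hoyrup26}. On $d$ positions only $d+1$ patterns occur, so item 1 of Theorem \ref{th:Upper} gives a commutative cover of width at most $2 + \log n$.

Consider now a multivariate cover of width $w$, with the uniform distribution on $\Omega$. The blocks of $\Lambda_v$ have equal size, so $\Pr(X_v = 1)$ is a fraction in $(0,1)$ with denominator at most $w$. There are at most $w^2$ such fractions. Since $X$ is surjective, these $n$ probabilities are strictly increasing. Therefore $w \geq \sqrt{n}$.
\end{example}


\section{An Exact Bound for Colourings} \label{sec:Col}

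Let $T$ be the rooted tree with $d$ levels in which every node above the last level has $\Delta$ children. Let $\Theta_v = \{1,\ldots,k\}$, and let $R$ be the set of proper colourings, that is, $x_v \not= x_w$ on every edge. This is a Markov tree. Taking $F = T$ in Theorem \ref{th:Upper}, we get a commutative cover in which each node records the colours on its path to the root. Its width is $k(k-1)^{d-1}$. If $\Delta$ is large, this cannot be lowered at all.

\begin{theorem} \label{th:Col}
Assume $k \geq 3$, $d \geq 2$ and $\Delta \geq k^{5d}$. Then every pairwise commuting cover of this Markov tree has width at least $k(k-1)^{d-1}$.
\end{theorem}

\begin{proof}
Write $q = k-1$ and $K = kq^{d-1}$, and suppose that $|\Lambda_v| < K$ for all $v$. Choose one preimage under $X$ of each colouring, and put the uniform distribution on the chosen points of $\Omega$. Then $X$ is a uniformly distributed proper colouring. We regard a partition as the random variable whose value is the block of the random point. In this proof, information is measured with natural logarithms.

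We first select a path. Let $v$ be an inner node and $B$ a block of $\Lambda_v$ of positive probability. Then $X_v$ is constant on $B$, and we call the other $q$ colours admissible for $B$. Call $B$ \textit{biased} for a child $w$ of $v$ if $\Pr(X_w = c \mid B) < 1/(2q)$ for some admissible $c$. Let $\delta_w$ be the total probability of the blocks biased for $w$.

Given $X_v$, the colours of the children are independent and uniform on the admissible colours. Therefore
\begin{eqnarray*}
\sum_w I(\Lambda_v;X_w \mid X_v) \leq I(\Lambda_v;(X_w)_w \mid X_v) \leq \ln K.
\end{eqnarray*}
The term for $w$ is the average over $B$ of the divergence of the law of $X_w$ given $B$ from the uniform law on the admissible colours. By Pinsker's inequality, a divergence is at least twice the square of the total variation distance. So this term is at least $\delta_w/(2q^2)$, and some child $w$ satisfies
\begin{eqnarray*}
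\delta_w \leq \delta, \quad \textrm{where } \delta = \frac{2q^2 \ln K}{\Delta}.
\end{eqnarray*}
Starting at the root and always choosing such a child, we obtain a path $v_1,\ldots,v_d$.

Let $\Lambda = \Lambda_{v_d}$ be the frame of the leaf. Let $G_j$ be the union of those blocks of $\Lambda$ on which $X_{v_j}$ is constant. Here constant means on the whole block, including its points of probability zero. Then $G_d = \Omega$. We claim that, for $j < d$, a block $B$ of $\Lambda_{v_j}$ of positive probability is contained in $G_j$ if it is not biased for $v_{j+1}$ and
\begin{eqnarray} \label{eq:FewBad}
\Pr(\Omega \setminus G_{j+1} \mid B) < \frac{1}{2q}.
\end{eqnarray}

Write $v = v_j$ and $w = v_{j+1}$, and suppose that $\omega \in B$ is not in $G_j$. Then there is an $\omega' \equiv_\Lambda \omega$ such that $c = X_v(\omega')$ is admissible for $B$. By the two assumptions on $B$, there is an $\omega'' \in B \cap G_{j+1}$ with $X_w(\omega'') = c$. We have $\omega' \equiv_\Lambda \omega \equiv_{\Lambda_v} \omega''$. Since the two frames commute, there is a point $\eta$ with
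\begin{eqnarray*}
\omega' \equiv_{\Lambda_v} \eta \equiv_\Lambda \omega''.
\end{eqnarray*}
The first relation gives $X_v(\eta) = c$. The second one gives $X_w(\eta) = c$, because $\omega'' \in G_{j+1}$. But $X(\eta)$ is a proper colouring. This contradiction proves the claim.

Let $\beta_j = 1 - \Pr(G_j)$. By Markov's inequality, the blocks violating (\ref{eq:FewBad}) have total probability at most $2q\beta_{j+1}$. Hence $\beta_j \leq \delta + 2q\beta_{j+1}$ and $\beta_d = 0$, which gives $\beta_j \leq \delta (2q)^{d-j}/(2q-1)$. Using $2q \leq k^2$, $d \geq 2$ and $\ln K < k^d$, we obtain
\begin{eqnarray*}
\sum_{j=1}^{d-1} \beta_j \leq \delta (2q)^{d-1} \leq \frac{(2q)^{d+1} \ln K}{\Delta} < \frac{k^{3d} \cdot k^d}{k^{5d}} < \frac{1}{K}.
\end{eqnarray*}
Each of the $K$ proper colourings of the path has probability $1/K$. So each of them occurs at a point of $G_1 \cap \ldots \cap G_d$. On the block of $\Lambda$ containing such a point, the colouring of the path is constant. Hence $|\Lambda| \geq K$, a contradiction.
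\end{proof}

Thus the exponent $d$ in Theorem \ref{th:Upper} is optimal for every depth. For $\Delta = k^{5d}$ the tree has at most $k^{5d^2}$ nodes. Together with the trivial bound $W(n,k) \geq k$, this gives a bound which is valid for small frames too.

\begin{corollary} \label{co:Small}
For all $n \geq 1$ and $k \geq 3$ we have $W(n,k) \geq (k-1)^d$, where $d = \lfloor \sqrt{\log n/(5 \log k)} \rfloor$.
\end{corollary}


\section{The Quasi-Polynomial Lower Bound} \label{sec:Main}

In the previous section every level of the tree contributes a factor of about $k$ to the width, but it needs a very large degree. To match Theorem \ref{th:Upper}, we must gain a fixed power of $k$ while multiplying the number of nodes, on average, only by a constant. We first show that a string can be replaced by a shorter one in such a way that the frame needed to determine it loses very little entropy. The space saved is then used for new information.

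\subsection{Least Frames and Splittings}

Let $\mathcal{G}$ be a commutative f.c.f on $\Omega$. A frame \textit{determines} a function $z$ on $\Omega$ if $z$ is constant on each of its blocks. Call $z$ \textit{visible} if some frame of $\mathcal{G}$ determines it. By (\ref{eq:Commute}), if two frames determine $z$, then so does their meet. Hence there is a least frame in $\mathcal{G}$ which determines a visible function $z$. We denote it by $[z]$. Functions of visible functions are visible, and
\begin{eqnarray} \label{eq:Least}
[g(z)] \leq [z], \qquad [(z,z')] = [z] \vee [z'].
\end{eqnarray}
Note that $[z]$ may have many more blocks than $z$ has values.

Let $g_1,\ldots,g_\Delta$ be maps on a finite set, whose elements we call points. A \textit{line of type} $i$ is a pair $(i,a)$, and a point $p$ lies on it if $g_i(p) = a$. The \textit{incidence graph} is the bipartite graph which joins each point to the $\Delta$ lines on which it lies.

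\begin{definition} \textit{Splitting:}
Let $\Delta \geq 2$ and $\ell' \leq \ell$. A $\Delta$-splitting from $\ell$ to $\ell'$ bits is a family of maps $g_1,\ldots,g_\Delta : \{0,1\}^\ell \rightarrow \{0,1\}^{\ell'}$ whose incidence graph has no cycle of length at most $8$.
\end{definition}

\begin{lemma} \label{le:Girth}
If $\Delta \geq 8$ and $\ell \geq 16 \log \Delta$, then there is a $\Delta$-splitting from $\ell$ to $\lfloor 7\ell/8 \rfloor$ bits.
\end{lemma}

\begin{proof}
Let $K = 2^\ell$ and $q = 2^{\lfloor 7\ell/8 \rfloor}$. Take $2K$ points, and choose all values $g_i(p)$ independently and uniformly among the $q$ strings. A cycle of length $2j$ gives distinct points $p_1,\ldots,p_j$ and types $i_1,\ldots,i_j$ with $i_t \not= i_{t+1}$ and $g_{i_t}(p_t) = g_{i_t}(p_{t+1})$, the indices being taken modulo $j$. Equations of the same type involve disjoint pairs of points. So the $j$ equations hold with probability $q^{-j}$. The expected number of cycles of length $4$, $6$ or $8$ is therefore at most
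\begin{eqnarray*}
\sum_{j=2}^4 \left( \frac{2K\Delta}{q} \right)^j \leq 3\,(4 \Delta 2^{\ell/8})^4 \leq 768 \cdot 2^{3\ell/4} \leq K,
\end{eqnarray*}
since $\Delta^4 \leq 2^{\ell/4}$ and $\ell \geq 48$. Fix a choice with at most $K$ such cycles and delete one point from each. Keep $K$ of the remaining points and identify them with $\{0,1\}^\ell$.
\end{proof}

Now let a random point of $\Omega$ be given, with an \textit{arbitrary} distribution. Frames are then random variables, and $H$ denotes entropy in bits. For any two frames $M,N$ and any random variable $Z$ with finitely many values,
\begin{eqnarray} \label{eq:Submod}
H(M \mid Z) + H(N \mid Z) \geq H(M \vee N \mid Z) + H(M \wedge N \mid Z),
\end{eqnarray}
because the difference of the two sides is $I(M;N \mid M \wedge N,Z)$. No stochastic independence between commuting frames is assumed. Commutativity enters through the following lemma.

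\begin{lemma} \label{le:Split}
Let $z : \Omega \rightarrow \{0,1\}^\ell$ be visible in a commutative f.c.f, and let $g_1,\ldots,g_\Delta$ be a splitting defined on $\{0,1\}^\ell$. Then, for every $Z$,
\begin{eqnarray*}
\frac{1}{\Delta} \sum_{i=1}^\Delta H([g_i(z)] \mid Z) \geq \left( 1 - \frac{1}{\Delta} \right) H([z] \mid Z).
\end{eqnarray*}
\end{lemma}

\begin{proof}
Let $M_i = [g_i(z)]$ and $N_i = M_1 \wedge \ldots \wedge M_i$. On a block of $M_i$, all values of $z$ lie on one line of type $i$. We show by induction that on a block of $N_i$, all values of $z$ lie on one line of type at most $i$.

This is clear for $i = 1$. Let $i \geq 2$ and let $B$ be a block of $N_i = N_{i-1} \wedge M_i$. If $g_i(z)$ is constant on $B$, there is nothing to prove. Otherwise $B$ contains two blocks $C,C'$ of $M_i$ whose lines $c,c'$ of type $i$ are different. Let $D$ be any block of $N_{i-1}$ in $B$. By induction, $z(D)$ lies on a line $a$ of type less than $i$. Since $N_{i-1}$ and $M_i$ commute, $D$ meets both $C$ and $C'$. Take $p \in z(D \cap C)$ and $p' \in z(D \cap C')$. These points are different, because $g_i(p) \not= g_i(p')$. So
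\begin{eqnarray*}
c,\ p,\ a,\ p',\ c'
\end{eqnarray*}
is a path of length $4$ in the incidence graph. Two different paths of length $4$ from $c$ to $c'$ would give a cycle of length at most $8$. Hence $a$ is the same line for all $D$, and $z(B)$ lies on $a$. This completes the induction.

On a block of $N_{i-1} \vee M_i$, the values of $z$ now lie on two lines of different types. Such lines share at most one point, as there is no cycle of length $4$. Hence $N_{i-1} \vee M_i \geq [z]$, and (\ref{eq:Submod}) gives
\begin{eqnarray*}
H(M_i \mid Z) \geq H([z] \mid Z) + H(N_i \mid Z) - H(N_{i-1} \mid Z).
\end{eqnarray*}
Sum over $i = 2,\ldots,\Delta$, and use $N_1 = M_1$ and $H(N_\Delta \mid Z) \geq 0$.
\end{proof}

\subsection{Procedures and Their Markov Trees}

Fix an integer $b \geq 1$. Our Markov trees are described by sequences of instructions which act on a binary string. The instruction \textit{read} appends $b$ new bits. The instruction \textit{split} belongs to a $\Delta$-splitting from $\ell$ to $\ell'$ bits. It has $\Delta$ outcomes, and the $i$-th outcome replaces the last $\ell$ bits $z$ by $g_i(z)$.

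\begin{definition} \textit{Procedure:}
Procedures $P$, with their output length $\ell(P)$, are formed by three rules. A single read is a procedure. If $P$ and $Q$ are procedures, so is their concatenation $P;Q$. If $P$ is a procedure, so is $P$ followed by a split from $\ell(P)$ to $\ell'$ bits. The output length $\ell$, space $s$, number of reads $r$, cost $c$ and retention $\rho$ are defined as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
 & read & $P;Q$ & $P$ followed by a $\Delta$-split \\ \hline
$\ell$ & $b$ & $\ell(P) + \ell(Q)$ & $\ell'$ \\
$s$ & $b$ & $\max\{s(P),\ell(P) + s(Q)\}$ & $s(P)$ \\
$r$ & $1$ & $r(P) + r(Q)$ & $r(P)$ \\
$c$ & $1$ & $c(P) + c(Q)$ & $c(P) + \log \Delta$ \\
$\rho$ & $1$ & $\min\{\rho(P),\rho(Q)\}$ & $(1 - 1/\Delta)\rho(P)$
\end{tabular}
\end{center}
\end{definition}

By induction, a procedure $P$ leaves its initial string unchanged and appends $\ell(P)$ bits to it, which we call its output. At no time during the execution are more than $s(P)$ additional bits present.

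To a procedure $P^*$ we associate a rooted tree with a string $x_v$ at each node. The root is at level $0$ and carries the empty string. If the $t$-th instruction is a read, then each node $v$ at level $t-1$ has one child $w$, and $x_w$ is $x_v$ followed by $y_w$. Here $y_w \in \{0,1\}^b$ is a free variable belonging to the node $w$. If the $t$-th instruction is a $\Delta$-split, then $v$ has $\Delta$ children, which carry the $\Delta$ outcomes. Let $R$ be the set of tuples $(x_v)$ obtained from all assignments to the free variables, and $\Theta_v$ the set of values of $x_v$.

The set $R$ is defined by conditions on the edges, so this is a Markov tree. Its frames have at most $2^{s(P^*)}$ elements. If the first $t$ instructions cost $c_t$, then level $t$ has at most $2^{c_t}$ nodes. Each instruction costs at least $1$, so there are at most $2^{c(P^*)+1}$ nodes in all.

\begin{theorem} \label{th:Proc}
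Every commutative cover of the Markov tree of $P^*$ has width at least $2^{\rho(P^*)\, r(P^*)\, b}$.
\end{theorem}

\begin{proof}
For each position $t$ of a read in $P^*$, let $Y_t$ be uniform on $\{0,1\}^b$, all independent. Give the same value $Y_t$ to all free variables at level $t$. This defines a random tuple of $R$. Choosing one preimage under $X$ for each tuple, we obtain a random point of $\Omega$.

Let $P$ be an occurrence of a procedure in the recursive formation of $P^*$, consisting of the instructions $t+1,\ldots,t'$. Let $Y_P$ be the list of the variables $Y_j$ read in $P$. For a node $v$ at level $t$, call its descendants at level $t'$ the \textit{exits} of $P$ from $v$. For an exit $u$, let $z^P_u$ be the function on $\Omega$ given by the last $\ell(P)$ bits of $X_u$. It is visible, since $\Lambda_u$ determines it. We claim that, for every such $v$ and every random variable $Z$ with finitely many values,
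\begin{eqnarray} \label{eq:Induct}
\operatorname*{avg}_u H([z^P_u] \mid Z) \geq \rho(P)\, H(Y_P \mid Z),
\end{eqnarray}
where the average is over the exits of $P$ from $v$. The proof is by induction on $P$.

1.) If $P$ is a read, there is one exit $u$, and $z^P_u$ takes the value $Y_P$ at the random point. So $Y_P$ is a function of $[z^P_u]$, and (\ref{eq:Induct}) follows.

2.) Suppose (\ref{eq:Induct}) holds for $P$, and let $P$ be followed by a split. Each exit $u$ of $P$ has $\Delta$ children, with outputs $g_i(z^P_u)$. These identities hold on all of $\Omega$, since $X$ maps into $R$. Apply Lemma \ref{le:Split} and average over $u$.

3.) Consider $P;Q$, and let $\rho = \min\{\rho(P),\rho(Q)\} \leq 1$. Fix an exit $u$ of $P$ from $v$ and put $M = [z^P_u]$. At an exit $u'$ of $Q$ from $u$, the output of $P;Q$ is $z^P_u$ followed by $z^Q_{u'}$. By (\ref{eq:Least}), its least frame is $M \vee [z^Q_{u'}]$. We use the chain rule, and then (\ref{eq:Induct}) for $Q$ with the condition $(M,Z)$:
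\begin{eqnarray*}
\operatorname*{avg}_{u'} H(M \vee [z^Q_{u'}] \mid Z)
&=& H(M \mid Z) + \operatorname*{avg}_{u'} H([z^Q_{u'}] \mid M,Z) \\
&\geq& H(M \mid Y_Q,Z) + I(M;Y_Q \mid Z) + \rho H(Y_Q \mid M,Z) \\
&\geq& H(M \mid Y_Q,Z) + \rho H(Y_Q \mid Z).
\end{eqnarray*}
All $u$ have the same number of exits $u'$. Average over $u$, and use (\ref{eq:Induct}) for $P$ with the condition $(Y_Q,Z)$. The result is at least
\begin{eqnarray*}
\rho H(Y_P \mid Y_Q,Z) + \rho H(Y_Q \mid Z) = \rho H(Y_P,Y_Q \mid Z).
\end{eqnarray*}

This proves (\ref{eq:Induct}). Apply it to $P^*$ with constant $Z$. For some leaf $u$ we obtain
\begin{eqnarray*}
\log |\Lambda_u| \geq H(\Lambda_u) \geq H([z^{P^*}_u]) \geq \rho(P^*)\, r(P^*)\, b,
\end{eqnarray*}
as claimed.
\end{proof}

\subsection{Choice of the Procedure}

It remains to find procedures with many reads, with space of order $b$, with cost linear in the number of reads, and with retention bounded away from zero. A split of large degree loses little, but it is expensive. We therefore work in stages. Later stages use larger degrees, but they split much more rarely. They also keep their intermediate results in a smaller fraction of $b$ bits.

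\begin{lemma} \label{le:Choice}
For every integer $b \geq 1$ and every real $h \geq 1$ there is a procedure $P$ with
\begin{eqnarray*}
h/2 \leq r(P) \leq h, \quad c(P) \leq 190\, r(P), \quad \rho(P) \geq 0.9, \quad s(P) \leq 2b + 256 \log(2h).
\end{eqnarray*}
\end{lemma}

\begin{proof}
For $i \geq 1$ let $m_i = 2^{2^{i-1}}$ and $\Delta_i = m_i^8$. For $i \geq 0$ let
\begin{eqnarray*}
r_i = m_1 \cdots m_i = 2^{2^i - 1}, \qquad L_i = 2^{-i} b + 2^{i+6}.
\end{eqnarray*}
For $i \geq 1$ we have $\log \Delta_i = 2^{i+2}$, $L_i \geq 16 \log \Delta_i$ and $L_{i-1} \leq 2L_i$.

If $\ell(P) \leq 3L_i$, let $C_i(P)$ be obtained from $P$ by appending $\Delta_i$-splits from Lemma \ref{le:Girth} as long as the output length exceeds $L_i$. The lemma applies at each step because $L_i \geq 16 \log \Delta_i$. At most nine splits are appended, since $(7/8)^9 < 1/3$.

Let $P_0$ be a single read. For $i \geq 1$ and $2 \leq j \leq m_i$ define
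\begin{eqnarray*}
Q_{i,1} = C_i(P_{i-1}), \qquad Q_{i,j} = C_i(Q_{i,j-1};P_{i-1}), \qquad P_i = Q_{i,m_i}.
\end{eqnarray*}
We have $\ell(P_0) \leq L_0$ and $\ell(Q_{i,j}) \leq L_i$. So each argument of $C_i$ has output length at most $L_i + L_{i-1} \leq 3L_i$, as required. Induction on $j$ gives $r(Q_{i,j}) = j\, r(P_{i-1})$, hence $r(P_i) = r_i$, and further
\begin{eqnarray*}
s(Q_{i,j}) &\leq& L_i + s(P_{i-1}), \\
c(Q_{i,j}) &\leq& j\,(c(P_{i-1}) + 9 \log \Delta_i), \\
\rho(Q_{i,j}) &\geq& (1 - 1/\Delta_i)^{9j} \rho(P_{i-1}).
\end{eqnarray*}
By induction on $i$, and since $m_a \geq 2^a$, it follows that
\begin{eqnarray*}
s(Q_{i,j}) &\leq& b + \sum_{a=1}^i L_a \ \leq \ 2b + 2^{i+7}, \\
\frac{c(Q_{i,j})}{r(Q_{i,j})} &\leq& 1 + 9 \sum_{a \geq 1} \frac{2^{a+2}}{r_{a-1}}
\ = \ 1 + 9 \left( 8 + 8 + 4 + \frac{1}{2} + \frac{1}{256} + \ldots \right) \ \leq \ 190, \\
\rho(Q_{i,j}) &\geq& 1 - \sum_{a \geq 1} \frac{9 m_a}{\Delta_a} \ \geq \ 1 - 9 \sum_{a \geq 1} 2^{-7a} \ = \ 1 - \frac{9}{127} \ \geq \ 0.9.
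\end{eqnarray*}

Choose $i$ with $r_{i-1} \leq h < r_i$, and let $j = \lfloor h/r_{i-1} \rfloor$. Then $1 \leq j < m_i$ and $h/2 \leq j r_{i-1} \leq h$. Moreover $2^{i+7} = 256 \log(2r_{i-1}) \leq 256 \log(2h)$. So $P = Q_{i,j}$ has all the stated properties.
\end{proof}

We can now prove the main result.

\begin{theorem} \label{th:Main}
Assume $n,k \geq 2$ and $k \geq (\log n)^{512}$. Then
\begin{eqnarray*}
k^{(\log n)/2000} \leq W(n,k) \leq k^{1 + \log n}.
\end{eqnarray*}
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{th:Upper}. If $\log n \leq 2000$, the lower bound follows from $W(n,k) \geq k$. Otherwise apply Lemma \ref{le:Choice} with
\begin{eqnarray*}
h = \frac{\log n}{200}, \qquad b = \left\lfloor \frac{\log k}{4} \right\rfloor.
\end{eqnarray*}
Since $\log k \geq 512$, we have $b \geq 0.24 \log k$. The Markov tree of the resulting procedure $P$ has at most $2^{190h+1} \leq n/2$ nodes. Its frames have at most $k$ elements, because
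\begin{eqnarray*}
s(P) \leq \frac{\log k}{2} + 256 \log\log n \leq \log k.
\end{eqnarray*}
By Theorem \ref{th:Proc}, the logarithm of the width of any commutative cover is at least
\begin{eqnarray*}
0.9 \cdot \frac{\log n}{400} \cdot 0.24 \log k \geq \frac{\log n \log k}{2000}.
\end{eqnarray*}
This proves the lower bound.
\end{proof}

Large degrees are not essential for this theorem. A node with $\Delta$ children may be replaced by a path of $\Delta$ nodes carrying equal strings, with one child attached to each. This at most doubles the number of nodes, and a cover of the new Markov tree restricts to a cover of the old one. So the lower bound holds also for trees of maximum degree three.


\section{Conclusion}

Markov trees on general f.c.f are quasi-polynomially more concise, in the worst case, than their representations on commutative f.c.f. The valuation algebra of potentials can thus be made available for every Markov tree by refining its frames, but not with tables of polynomial size. In the range of Theorem \ref{th:Main}, the worst-case widths of commutative and of multivariate covers are polynomially related, although for a single Markov tree they can be exponentially far apart.

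What is expensive is to keep the compatibility relations in the frames while making distant frames commute. If only \textit{neighbouring} frames are to commute, it suffices to insert the frame $\Theta_v \vee \Theta_w$ on each edge, which has at most $k^2$ elements. Likewise, one may pass to a multivariate model with tables of size $k^2$ if the compatibility relations are added as extra factors to every combination. For this reason our results are not lower bounds on the running time of inference.

Three questions are left open. The first is the best constant in the exponent of Theorem \ref{th:Main}. The second concerns fixed $k \geq 3$, where Corollary \ref{co:Small} gives a bound exponential in $\sqrt{\log n}$ and Theorem \ref{th:Upper} a bound polynomial in $n$. The third is whether an exponent of order $\log n$ is needed when the Markov tree is a path, since both of our lower bounds make use of branching.


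\end{document}
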